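\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Sharp Last-iterate Rates of Fenchel Dual Gradient Methods\\
with Anderson Acceleration over Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the convergence orders of the Fenchel dual gradient method (FDGM) and its Anderson-accelerated version (FDGM-AA) for constrained, strongly convex optimization over $B$-connected networks. The existing guarantee for the objective and consensus errors of their primal iterates is $O(1/\sqrt{k})$. With the same algorithms, step-sizes and assumptions, we prove that both errors are $o(1/k)$ at the last iterate. The obstacle is that the consensus error is not monotone on a changing network. We overcome it by showing that this error can grow only by a bounded factor, because each doubling uses up a new direction on the unit sphere. We also obtain $o(1/k)$ for the dual error and $o(1/\sqrt{k})$ for the distance to the optimum. In dimension $d\ge2$, none of these four orders can be improved, on any network and with any Anderson memory. For $d=1$, the distance is $o(1/k)$ as well. The constant in our $1/k$ bound depends on the dimension, and a four-node example shows that it must grow at least like $2^d$. We therefore also prove a dimension-free rate $O(k^{-1/2-\rho/8})$, where $\rho>0$ is an explicit network and step-size parameter. The same example shows that the gain in this exponent is optimal up to an absolute factor.
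\end{abstract}

\section{Introduction}

In distributed estimation, learning and resource allocation, the nodes of a network have to agree on one decision while each of them keeps its own cost and its own constraints. The links between them often come and go. When an algorithm is stopped, each node acts on its current iterate, so it matters how far the current iterates are from agreement and from the optimal cost.

Several families of methods tolerate time-varying networks. Projected subgradient and proximal methods \cite{Nedic2010,Margellos} allow local constraints but use diminishing step-sizes. DIGing \cite{Nedic2017} and ADOM \cite{Kovalev} converge linearly on smooth, strongly convex, unconstrained problems. Yufereva et al.\ \cite{Yufereva} extend ADOM to differentiable, strongly convex costs on a common constraint set. They reach accuracy $\epsilon$ in $O(\epsilon^{-1/2}\log(1/\epsilon))$ iterations, using a regularization tuned to $\epsilon$ and a graph that is connected at every iteration. Nonsmooth costs and distinct local constraints are handled by dual methods, such as the Fenchel dual gradient method (FDGM) of Wu and Lu \cite{Wu2019} and Dykstra splitting \cite{Pang}; see also \cite{KimAhn} for an $O(1/k)$ dual rate with coupled constraints. Liu and Wu \cite{LiuWu} recently combined FDGM with Anderson acceleration (AA) \cite{Anderson} to obtain FDGM-AA. On $B$-connected networks, both \cite{Wu2019} and \cite{LiuWu} prove an $O(1/k)$ dual rate and an $O(1/\sqrt k)$ primal rate, and we know of no better guarantee for these methods.

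The primal rate in \cite{Wu2019,LiuWu} comes from taking the square root of the dual error. For the centralized dual gradient method with equality constraints, Necoara and Patrascu \cite{Necoara} avoid this loss and obtain $O(1/k)$ at the last primal iterate. The argument behind such bounds, see also \cite{Nesterov2012}, is that some dual gradient in the second half of the run has size $O(1/k)$, and that the gradient norm never increases. The second step fails in our setting, because the metric changes with the network and AA takes steps that are not gradient steps. In fact, we show that a change of weights alone can amplify the consensus error by a factor that is exponential in the dimension. We replace monotonicity by two bounds on this amplification, which use only convexity, smoothness and the safe-guard of FDGM-AA.

This leads to three contributions.
\begin{enumerate}
\item Under the hypotheses of the main theorem of \cite{LiuWu}, we improve the last-iterate objective and consensus errors from $O(1/\sqrt k)$ to $o(1/k)$. We also give an explicit $O(1/k)$ bound and a dimension-free bound whose exponent exceeds $1/2$ (Theorem~\ref{thm:main}).
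\item We show that the resulting orders are exact for every network and every memory size (Theorem~\ref{thm:order}). In particular, safe-guarded AA does not change the worst-case order of FDGM.
\item We show that an exponential dependence on the dimension cannot be avoided in a last-iterate $O(1/k)$ bound, and that the gain in our dimension-free exponent has the right order (Theorem~\ref{thm:dim}). In contrast, a local running average attains $O(1/k)$ with no dependence on the dimension (Corollary~\ref{cor:out}).
\end{enumerate}
The lower bounds concern FDGM and FDGM-AA, not all distributed methods.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:alg} recalls the algorithm. The rates are stated in Section~\ref{sec:conv} and the matching examples in Section~\ref{sec:ex}. Section~\ref{sec:conc} closes the paper, and all proofs are in the appendices.

\medskip\noindent
\textbf{Notations and definitions:} The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\dist(x,C)$ is the distance from $x$ to a set $C$. Bold letters stack $n$ vectors of $\R^d$. We write $S=\{\bw\mid w_1+\dots+w_n=0\}$ and let $P$ be the orthogonal projection onto $S$, so that $(P\bx)_i=x_i-\frac1n\sum_jx_j$. We call $\|P\bx\|$ the \emph{consensus error} of $\bx$. A function $f$ is $\mu$-strongly convex when $f-\frac\mu2\|\cdot\|^2$ is convex, and $L$-smooth when its gradient is $L$-Lipschitz. Every convex $L$-smooth $f$ satisfies \cite[Theorem 2.1.5]{Nesterov2004}
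\begin{equation}\label{eq:coco}
\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .
\end{equation}

\section{Consensus Optimization and Preliminaries}\label{sec:pre}

We begin with the problem and the network model, and then collect the facts about duality that we need.

\subsection{Consensus optimization on time-varying networks}

Each node $i\in\mc V=\{1,\dots,n\}$, $n\ge2$, holds a closed function $f_i:\R^d\to\R\cup\{+\infty\}$. Together the nodes solve
\begin{equation}\label{eq:primal}
\underset{\bx\in\R^{nd}}{\operatorname{minimize}}\ \ F(\bx)=\sum_{i\in\mc V}f_i(x_i)\qquad\text{subject to}\ \ x_1=\dots=x_n .
\end{equation}

\begin{assum}\label{as:f}
The functions $f_i$ are $\mu$-strongly convex with $\mu>0$, and $\bigcap_i\dom f_i$ has an interior point.
\end{assum}

Local constraints are encoded in $\dom f_i$, and no differentiability is assumed. Let $\bx^\star$ and $F^\star$ be the solution and the optimal value of \eqref{eq:primal}. At time $k$ the nodes communicate over an undirected graph $(\mc V,\mc E^k)$, in which $\mc N_i^k$ is the set of neighbors of $i$. The edges carry weights with
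\begin{equation}\label{eq:weights}
h_{ij}^k=h_{ji}^k\ge\underline h>0,\qquad \sum_{j\in\mc N_i^k}h_{ij}^k\le1 .
\end{equation}

\subsection{Preliminaries}

\subsubsection{Fenchel dual gradient method}

Let $d_i$ be the convex conjugate of $f_i$. It is $L$-smooth with $L=1/\mu$, and $\nabla d_i(w)=\arg\max_x\{\langle w,x\rangle-f_i(x)\}$. The dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\underset{\bw\in S}{\operatorname{minimize}}\ \ D(\bw)=\sum_{i\in\mc V}d_i(w_i).
\end{equation}
Starting from $\bw^0\in S$, FDGM \cite{Wu2019} with step-size $\beta$ iterates
\begin{equation}\label{eq:FDGM}
x_i^k=\nabla d_i(w_i^k),\qquad w_i^{k+1}=w_i^k-\beta\sum_{j\in\mc N_i^k}h_{ij}^k(x_i^k-x_j^k).
\end{equation}

Fix a closed ball with center $x^\circ$ and radius $r^\circ>0$ in the interior of $\bigcap_i\dom f_i$, and let $M_i$ be the maximum of $f_i$ on it. Then $d_i(w_i)\ge\langle w_i,x^\circ\rangle+r^\circ\|w_i\|-M_i$, so $D$ is coercive on $S$. Hence, as in \cite{Wu2019}, the set $S_0=\{\bw\in S\mid D(\bw)\le D(\bw^0)\}$ is compact. We write $R_0$ for its diameter and $D^\star$ for the optimal value of \eqref{eq:dual}. Every dual solution $\bw^\star$ lies in $S_0$ and satisfies $\nabla D(\bw^\star)=\bx^\star$.

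\subsubsection{Primal errors}

Let $\bw\in S_0$ and $\bx=\nabla D(\bw)$. Since $\bx^\star\perp S$, inequality \eqref{eq:coco} gives
\begin{equation}\label{eq:sqrt}
\|P\bx\|\le\|\bx-\bx^\star\|\le\sqrt{2L(D(\bw)-D^\star)} .
\end{equation}
Since $\bw^\star\in\partial F(\bx^\star)$ and $\bw\in\partial F(\bx)$, we also have
\begin{equation}\label{eq:Fsand}
\langle\bw^\star,P\bx\rangle\le F(\bx)-F^\star\le\langle\bw,P\bx\rangle,\qquad \max\{\|\bw\|,\|\bw^\star\|\}\le R_0+\|\bw^0\| .
\end{equation}
The lower bound in \eqref{eq:Fsand} holds for every $\bx\in\R^{nd}$.

\begin{rem}
By \eqref{eq:Fsand}, the objective error is controlled by the consensus error. The analyses in \cite{Wu2019,LiuWu} bound the latter through \eqref{eq:sqrt}. We will bound it directly.
\end{rem}

\section{Algorithm Description}\label{sec:alg}

This section restates FDGM-AA \cite[Algorithm 1]{LiuWu} in terms of the amounts exchanged along the edges. The iterates are unchanged.

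\subsection{AA on an edge}

Let $\{i,j\}\in\mc E^k$ and let $m\ge1$ be the memory size. The matrices $W_{ij}^k$ and $X_{ij}^k$ have as columns the vectors $w_i^l$ and $x_i^l=\nabla d_i(w_i^l)$ at the last $m$ times $l\le k$ at which the edge was active, or at all such times if there are fewer. The two nodes take a common solution of
\begin{align*}
\underset{\alpha_{ij},\alpha_{ji}}{\operatorname{minimize}}\ \ &\|X_{ij}^k\alpha_{ij}-X_{ji}^k\alpha_{ji}\|^2\\
\text{subject to}\ \ &W_{ij}^k\alpha_{ij}+W_{ji}^k\alpha_{ji}=w_i^k+w_j^k,\quad \mb 1^T\alpha_{ij}=\mb 1^T\alpha_{ji}=1,
\end{align*}
and form the candidate
\[
\bar\xi_{ij}^k=W_{ij}^k\alpha_{ij}-w_i^k-\beta(X_{ij}^k\alpha_{ij}-X_{ji}^k\alpha_{ji})=-\bar\xi_{ji}^k .
\]
Given constants $c_1,c_2>0$, they set $\xi_{ij}^k=\bar\xi_{ij}^k$ if the safe-guard
\begin{equation}\label{eq:safe}
\langle x_i^k-x_j^k,\bar\xi_{ij}^k\rangle+L\|\bar\xi_{ij}^k\|^2\le-\max\{c_1\|x_i^k-x_j^k\|^2,\ 2c_2\|\bar\xi_{ij}^k\|^2\}
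\end{equation}
holds, and $\xi_{ij}^k=-\beta(x_i^k-x_j^k)$ otherwise.

\subsection{Main algorithm}

With $\bw^0\in S$ and $\beta\in(0,1/L)$, FDGM-AA is the iteration
\begin{equation}\label{eq:alg}
x_i^k=\nabla d_i(w_i^k),\qquad w_i^{k+1}=w_i^k+\sum_{j\in\mc N_i^k}h_{ij}^k\xi_{ij}^k .
\end{equation}
For $m=1$ both choices of $\xi_{ij}^k$ coincide and \eqref{eq:alg} is FDGM. The following descent property is due to \cite{LiuWu}.

\begin{lem}\label{lem:step}
Suppose that Assumption~\ref{as:f} and \eqref{eq:weights} hold and $\beta\in(0,1/L)$. Let $\theta_1=\min\{\beta(1-\beta L),c_1\}$ and $\theta_2=\min\{(1/\beta-L)/2,c_2\}$. Then, for all $k\ge0$, we have $\bw^k\in S_0$ and
\[
D(\bw^k)-D(\bw^{k+1})\ge\max\Big\{\theta_1\sum_{\{i,j\}\in\mc E^k}h_{ij}^k\|x_i^k-x_j^k\|^2,\ \theta_2\|\bw^{k+1}-\bw^k\|^2\Big\}.
\]
\end{lem}
\begin{proof}See Appendix A.\end{proof}

\section{Convergence Analysis}\label{sec:conv}

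We now derive the rates of FDGM-AA under the connectivity condition used in \cite{LiuWu}.

\begin{assum}[$B$-connectivity]\label{as:B}
For some integer $B\ge1$, each of the graphs $\tilde{\mc G}^k=(\mc V,\mc E^k\cup\dots\cup\mc E^{k+B-1})$, $k\ge0$, is connected.
\end{assum}

Among the graphs $\tilde{\mc G}^{tB}$, $t\ge0$, let $\tilde\eta$ be the largest degree and $\underline\lambda$ the smallest nonzero Laplacian eigenvalue. As in \cite{LiuWu}, put $\tau=3BL^2\tilde\eta/\theta_2+3/(\underline h\theta_1)$. Our bounds use the constants
\begin{equation}\label{eq:const}
\begin{gathered}
a=\underline\lambda/\tau,\qquad b=\min\{\theta_2/B,\ L/2\},\qquad \rho=\min\{1,\sqrt{ab}\},\\
\kappa=1+\sqrt{L/(2b)},\qquad \Gamma=(2\kappa)^{(1+4/\rho)^{nd}} .
\end{gathered}
\end{equation}
They depend on the functions $f_i$ only through $L$, and only $\Gamma$ depends on $d$. We sample the iterates every $B$ steps and write
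\[
\bv^t=\bw^{tB},\quad \bg^t=P\bx^{tB},\quad \gamma_t=\|\bg^t\|,\quad \delta_t=D(\bv^t)-D^\star,\quad \Delta_t=\delta_t-\delta_{t+1}.
\]
In this notation, the main theorem of \cite{LiuWu} states that $\delta_t\le R_0^2\delta_0/(R_0^2+at\delta_0)$, and deduces $O(1/\sqrt k)$ primal bounds from \eqref{eq:sqrt} and \eqref{eq:Fsand}.

The next lemma describes one block of $B$ steps. Its first inequality is from \cite{LiuWu}, following \cite{Lakshmanan,Wu2019}.

\begin{lem}\label{lem:block}
Under the hypotheses of Lemma~\ref{lem:step} and Assumption~\ref{as:B}, for $t\ge0$ and $tB\le k\le(t+1)B$,
\begin{align}
a\gamma_t^2&\le\Delta_t,\label{eq:a}\\
b\|\bw^k-\bv^t\|^2&\le D(\bv^t)-D(\bw^k),\label{eq:b}\\
\|P\bx^k\|&\le\kappa\gamma_t .\label{eq:kappa}
\end{align}
\end{lem}
\begin{proof}See Appendix A.\end{proof}

Iterating \eqref{eq:kappa} would allow the consensus error to grow exponentially in time. The key lemma bounds its growth over any horizon.

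\begin{lem}\label{lem:key}
Under the hypotheses of Lemma~\ref{lem:block}, let $k\ge0$ and $T=\lfloor k/B\rfloor$. Then
\begin{align}
\|P\bx^k\|&\le\Gamma\min_{0\le s\le T}\gamma_s,\label{eq:key1}\\
\|P\bx^k\|^2&\le2L\delta_t\,(1+\rho^2t/4)^{-\rho/4}\qquad\text{for all integers }1\le t\le T/2.\label{eq:key2}
\end{align}
\end{lem}
\begin{proof}See Appendix B.\end{proof}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:f} and \ref{as:B} and condition \eqref{eq:weights} hold. Let $\{\bw^k\}$ and $\{\bx^k\}$ be generated by FDGM-AA with any memory size and any $\beta\in(0,1/L)$. For all $k\ge2B$, with $t=\lfloor k/(2B)\rfloor$,
\begin{align}
\|P\bx^k\|&\le R_0\min\Big\{\frac{\Gamma}{at},\ \sqrt{\frac{2L}{at}}\Big(1+\frac{\rho^2t}4\Big)^{-\rho/8}\Big\},\label{eq:main1}\\
|F(\bx^k)-F^\star|&\le(R_0+\|\bw^0\|)\,\|P\bx^k\| .\label{eq:main2}
\end{align}
Moreover, as $k\to\infty$,
\begin{equation}\label{eq:main3}
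\begin{aligned}
|F(\bx^k)-F^\star|&=o(1/k),&\qquad \|P\bx^k\|&=o(1/k),\\
D(\bw^k)-D^\star&=o(1/k),& \|\bx^k-\bx^\star\|&=o(1/\sqrt k).
\end{aligned}
\end{equation}
If $d=1$, then $\|\bx^k-\bx^\star\|\le\sqrt{2n}\,R_0/(at)$ and $\|\bx^k-\bx^\star\|=o(1/k)$.
\end{thm}
\begin{proof}See Appendix C.\end{proof}

On every instance, the objective and consensus errors therefore stay below $\epsilon$ after $o(1/\epsilon)$ iterations, where \cite{Wu2019,LiuWu} guarantee this after $O(1/\epsilon^2)$. The constant $\Gamma$ is very large. The second term in \eqref{eq:main1} avoids it: this term has the form of the bound in \cite{LiuWu}, multiplied by a factor that decays like $k^{-\rho/8}$.

The next result gives two ways of using the iterates. First, each node's own iterate is close to a point that satisfies all the constraints and is nearly optimal. Second, a weighted average, which needs no extra communication, has a rate with a small constant.

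\begin{cor}\label{cor:out}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] For each node $i$ there are points $y^k\in\bigcap_j\dom f_j$ with $\|y^k-x_i^k\|=o(1/k)$ and $0\le\sum_jf_j(y^k)-F^\star=o(1/k)$.
\item[(ii)] For $k\ge B$ and $T=\lfloor k/B\rfloor$, the average $\hat\bx^k=\frac2{T(T+1)}\sum_{s=1}^Ts\,\bx^{sB}$ satisfies
\[
\|P\hat\bx^k\|\le\frac{3BR_0}{ak},\qquad |F(\hat\bx^k)-F^\star|\le(R_0+\|\bw^0\|)\frac{3BR_0}{ak}.
\]
\end{enumerate}
\end{cor}
\begin{proof}See Appendix C.\end{proof}

\begin{rem}
Except for the statement on $d=1$, these proofs use the algorithm only through Lemma~\ref{lem:step}. They therefore also cover the safe-guard of \cite{LiuWu} that is based on dual function values, and any other rule for proposing candidates with $\bar\xi_{ij}^k=-\bar\xi_{ji}^k$.
\end{rem}

\section{Worst-case Examples}\label{sec:ex}

This section examines how far Theorem~\ref{thm:main} could be improved. The first example shows that no rate faster than those in \eqref{eq:main3} holds for all instances.

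\begin{thm}\label{thm:order}
Let $n\ge2$, $d\ge2$ and $\mu>0$. Fix any network and weights satisfying Assumption~\ref{as:B} and \eqref{eq:weights}, any $\beta\in(0,1/L)$ and $c_1,c_2>0$, and any positive sequence $\epsilon_k\to0$. There are real-valued $\mu$-strongly convex functions $f_i$ and a point $\bw^0\in S$ such that, for every memory size,
\[
\limsup_{k\to\infty}\frac{k\,\mathrm{err}_k}{\epsilon_k}=+\infty,
\]
where $\mathrm{err}_k$ is any of $|F(\bx^k)-F^\star|$, $\|P\bx^k\|$, $D(\bw^k)-D^\star$ and $\|\bx^k-\bx^\star\|^2$.
\end{thm}
\begin{proof}See Appendix D.\end{proof}

The second example concerns the two terms of \eqref{eq:main1}. It uses plain FDGM on a fixed cycle whose weights change over time.

\begin{thm}\label{thm:dim}
Let the graph be the cycle on four nodes at all times, and let $L=10$, $\beta=1/12$ and $m=c_1=c_2=1$. For every $\varepsilon\in(0,1/12]$ and $d\ge3$, there are weights $h_{ij}^k\in\{1/2,\varepsilon^2/2\}$, real-valued $(1/L)$-strongly convex functions $f_i$ on $\R^d$, a non-optimal $\bw^0\in S$ and a time $K\ge2^d$ such that
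\begin{equation}\label{eq:lower}
\min\Big\{\|P\bx^K\|,\ \frac{|F(\bx^K)-F^\star|}{R_0+\|\bw^0\|}\Big\}\ \ge\ \frac{2^dR_0}{840\,K}\ \ge\ \frac{\varepsilon R_0}{4000\,K^{1/2+3\varepsilon}} .
\end{equation}
\end{thm}
\begin{proof}See Appendix E.\end{proof}

In this family $B=1$, $\underline\lambda=\tilde\eta=2$, $\underline h=\varepsilon^2/2$, $\theta_1=1/72$ and $\theta_2=1$. Hence $a=\varepsilon^2/(216+300\varepsilon^2)$, $b=1$ and $\varepsilon/15\le\rho\le\varepsilon/14$, whatever the value of $d$. We draw two conclusions. First, any constant that replaces $\Gamma$ in \eqref{eq:main1} must grow at least like $2^d$. Second, let $p^\star$ be the supremum of all $p$ such that $\|P\bx^k\|\le CR_0k^{-p}$ holds for these parameters with $C$ independent of $d$, the instance and $k$. Theorems~\ref{thm:main} and \ref{thm:dim} give
\[
\tfrac12+\tfrac18\rho\ \le\ p^\star\ \le\ \tfrac12+45\rho .
\]

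\section{Conclusion}\label{sec:conc}

We have shown that the last primal iterate of FDGM and FDGM-AA has objective and consensus errors $o(1/k)$ over $B$-connected networks, under the assumptions that previously gave $O(1/\sqrt k)$. For $d\ge2$ this order is exact for every network and memory size. When the constant must not depend on the dimension, the worst-case exponent is $1/2+\Theta(\rho)$ for small $\rho$. We have not determined the best constant in the $O(1/k)$ bound: our upper bound is doubly exponential in $nd$, while our lower bound is singly exponential in $d$.

\section*{Appendix A: Proofs of Lemmas \ref{lem:step} and \ref{lem:block}}

The arguments for Lemma~\ref{lem:step} and \eqref{eq:a} follow \cite{LiuWu} and are included for completeness.

\textbf{Lemma \ref{lem:step}}: Since $\xi_{ij}^k=-\xi_{ji}^k$ and the weights are symmetric, $\bw^k\in S$ for all $k$. Put $Q_{ij}=\langle x_i^k-x_j^k,\xi_{ij}^k\rangle+L\|\xi_{ij}^k\|^2$. If the candidate is rejected, then $Q_{ij}=-\beta(1-\beta L)\|x_i^k-x_j^k\|^2=-(1/\beta-L)\|\xi_{ij}^k\|^2$. Together with \eqref{eq:safe}, this gives in both cases
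\[
Q_{ij}\le-\max\{\theta_1\|x_i^k-x_j^k\|^2,\ 2\theta_2\|\xi_{ij}^k\|^2\}.
\]
By \eqref{eq:coco}, $d_i(w_i^k+\xi_{ij}^k)+d_j(w_j^k+\xi_{ji}^k)-d_i(w_i^k)-d_j(w_j^k)\le Q_{ij}$. By \eqref{eq:weights}, $w_i^{k+1}$ is a convex combination of $w_i^k$ and the points $w_i^k+\xi_{ij}^k$. Jensen's inequality then yields
\[
D(\bw^{k+1})-D(\bw^k)\le\sum_{\{i,j\}\in\mc E^k}h_{ij}^kQ_{ij},\qquad
\|\bw^{k+1}-\bw^k\|^2\le2\sum_{\{i,j\}\in\mc E^k}h_{ij}^k\|\xi_{ij}^k\|^2,
\]
and the lemma follows.

\textbf{Lemma \ref{lem:block}}: Each edge $\{i,j\}$ of $\tilde{\mc G}^{tB}$ is active at some time $l\in[tB,(t+1)B-1]$, and
\begin{gather*}
\|x_i^{tB}-x_j^{tB}\|^2\le3\|x_i^l-x_j^l\|^2+3\|x_i^l-x_i^{tB}\|^2+3\|x_j^l-x_j^{tB}\|^2,\\
\|x_i^l-x_i^{tB}\|^2\le BL^2\sum_{r=tB}^{(t+1)B-1}\|w_i^{r+1}-w_i^r\|^2 .
\end{gather*}
Sum the first inequality over these edges. The left side is at least $\underline\lambda\gamma_t^2$, and by Lemma~\ref{lem:step} the right side is at most $\tau\Delta_t$. This is \eqref{eq:a}. Inequality \eqref{eq:b} follows from $\|\bw^k-\bv^t\|^2\le B\sum_{r=tB}^{k-1}\|\bw^{r+1}-\bw^r\|^2$ and Lemma~\ref{lem:step}. Finally, let $s=\|\bw^k-\bv^t\|$. Since $\bw^k-\bv^t\in S$, \eqref{eq:coco} and \eqref{eq:b} give
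\[
\tfrac1{2L}\|\bx^k-\bx^{tB}\|^2\le D(\bw^k)-D(\bv^t)-\langle\bg^t,\bw^k-\bv^t\rangle\le-bs^2+\gamma_ts\le\frac{\gamma_t^2}{4b},
\]
which implies \eqref{eq:kappa}. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:key}}

Let $\sigma_s=\sqrt{\Delta_s/b}$. By \eqref{eq:a} and \eqref{eq:b},
\begin{equation}\label{eq:angle}
\|\bv^{s+1}-\bv^s\|\le\sigma_s,\qquad \Delta_s\ge\rho\gamma_s\sigma_s .
\end{equation}
We may assume that $G=\|P\bx^k\|>0$. Then $\gamma_s>0$ for all $s\le T$ by \eqref{eq:kappa}. The two parts below prove \eqref{eq:key1} and \eqref{eq:key2}, and both argue backwards in time.

\textbf{Part 1}: We count well-separated directions on the unit sphere, a device related to those used for steepest descent and self-contracted curves \cite{Manselli,Daniilidis}.

Set $t_0=T$. Given $t_r$, let $t_{r+1}$ be the largest index $s<t_r$ with $\gamma_s\le\gamma_{t_r}/2$, and stop at $t_q$ when there is no such index. By induction on $r$,
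\begin{equation}\label{eq:record}
\gamma_s\ge\gamma_{t_r}\qquad\text{for }t_r\le s\le T .
\end{equation}
The maximality of $t_{r+1}$ and \eqref{eq:kappa} give $\gamma_{t_r}/2<\gamma_{t_{r+1}+1}\le\kappa\gamma_{t_{r+1}}$. The stopping rule and \eqref{eq:record} give $\gamma_{t_q}\le2\min_{s\le T}\gamma_s$. Therefore
\begin{equation}\label{eq:count}
G\le\kappa\gamma_T\le(2\kappa)^{q+1}\min_{s\le T}\gamma_s .
\end{equation}

It remains to bound $q$. Take two selected indices $s<s'$, so that $\gamma_{s'}\ge2\gamma_s$. Since $\Delta_s>0$, we have $\bv^s\ne\bv^{s'}$, and we can define
\[
\mb u=\frac{\bv^s-\bv^{s'}}{\|\bv^s-\bv^{s'}\|}\in S,\qquad \omega=\frac{D(\bv^s)-D(\bv^{s'})}{\|\bv^s-\bv^{s'}\|}.
\]
By \eqref{eq:angle} and \eqref{eq:record}, $D(\bv^s)-D(\bv^{s'})\ge\rho\gamma_s\sum_{l=s}^{s'-1}\sigma_l$, so $\omega\ge\rho\gamma_s$. Convexity of $D$ gives $\langle\bg^s,\mb u\rangle\ge\omega\ge\langle\bg^{s'},\mb u\rangle$. Hence
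\[
\Big\|\frac{\bg^s}{\gamma_s}-\frac{\bg^{s'}}{\gamma_{s'}}\Big\|\ge\frac\omega{\gamma_s}-\frac\omega{\gamma_{s'}}\ge\frac\omega{2\gamma_s}\ge\frac\rho2 .
\]
The open balls of radius $\rho/4$ around the $q+1$ unit vectors $\bg^{t_r}/\gamma_{t_r}$ are thus disjoint, and they lie in a ball of radius $1+\rho/4$ in $\R^{nd}$. Comparing volumes gives $q+1\le(1+4/\rho)^{nd}$. With \eqref{eq:count}, this proves \eqref{eq:key1}.

\textbf{Part 2}: For $s\le T$ define
\[
E_s=D(\bv^s)-D(\bw^k)+\frac{G^2}{2L},\qquad r_s=\|\bv^s-\bw^k\|+\frac GL,\qquad Y_s=\frac{E_s}{E_T}\ge1 .
\]
Since $\|\bx^k-\bx^{sB}\|^2\ge(G-\gamma_s)^2\ge G^2-2G\gamma_s$, inequality \eqref{eq:coco} gives
\[
\frac{G^2-2G\gamma_s}{2L}\le D(\bw^k)-D(\bv^s)+\gamma_s\|\bv^s-\bw^k\|,
\]
that is,
\begin{equation}\label{eq:Er}
E_s\le\gamma_sr_s .
\end{equation}
We claim that
\begin{equation}\label{eq:U}
r_s\le U_s:=2\sqrt{E_T/b}\;Y_s^{2/\rho}\qquad\text{for all }s\le T .
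\end{equation}
For $s=T$, we have $\|\bv^T-\bw^k\|\le\sqrt{E_T/b}$ by \eqref{eq:b}, and $G/L\le\sqrt{2E_T/L}\le\sqrt{E_T/b}$ because $b\le L/2$.

Now suppose that \eqref{eq:U} holds at $s+1$, and put $z=\Delta_s/E_s\in(0,1)$. Then $E_{s+1}=(1-z)E_s$, so $U_s\ge e^{2z/\rho}U_{s+1}$. Also $r_s\le r_{s+1}+\sigma_s$. There are two cases.
\begin{itemize}
\item Let $z\le\rho/2$. By \eqref{eq:angle} and \eqref{eq:Er}, $\sigma_s\le\Delta_s/(\rho\gamma_s)\le zr_s/\rho$. Hence $r_s\le r_{s+1}/(1-z/\rho)\le e^{2z/\rho}r_{s+1}\le U_s$.
\item Let $z>\rho/2$. Then $r_{s+1}\le U_{s+1}\le U_s/2$, and $\sigma_s\le\sqrt{E_s/b}=\sqrt{E_T/b}\,Y_s^{1/2}\le U_s/2$. Hence $r_s\le U_s$.
\end{itemize}
This proves \eqref{eq:U}. For $t\le s<T$, we combine \eqref{eq:a}, \eqref{eq:Er} and \eqref{eq:U} with $Y_s\le Y_t$ and $2-4/\rho<0$ to get
\[
\Delta_s\ge\frac{aE_s^2}{U_s^2}=\frac{ab}4E_TY_s^{2-4/\rho}\ge\frac{\rho^2}4E_TY_t^{2-4/\rho}.
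\]
There are $T-t\ge t$ such indices, and their $\Delta_s$ add up to $E_T(Y_t-1)$. Thus
\[
\rho^2t/4\le Y_t^{4/\rho-2}(Y_t-1)\le Y_t^{4/\rho}-1,
\]
so $Y_t\ge(1+\rho^2t/4)^{\rho/4}$. By \eqref{eq:sqrt}, $G^2/(2L)\le D(\bw^k)-D^\star$, and hence $E_t\le\delta_t$. We conclude that $G^2\le2LE_T=2LE_t/Y_t\le2L\delta_t/Y_t$, which gives \eqref{eq:key2}. \qed

\section*{Appendix C: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:out}}

\textbf{Part 1 (dual error)}: Let $\pi_t\le R_0$ be the distance from $\bv^t$ to the set of dual solutions. Convexity gives $\delta_t\le\pi_t\gamma_t$. As long as $\delta_{t+1}>0$, \eqref{eq:a} then yields
\[
\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge\frac{\Delta_t}{\delta_t^2}\ge\frac a{\pi_t^2}.
\]
Hence $\delta_t\le R_0^2/(at)$ for all $t\ge1$. As $S_0$ is compact and $\delta_t\to0$, we have $\pi_t\to0$. So either $\delta_t$ is eventually zero or the increments of $1/\delta_t$ tend to infinity. In both cases $\delta_t=o(1/t)$. Similar refinements for centralized methods appear in \cite{LeeWright}. The monotonicity of $D(\bw^k)$ and \eqref{eq:sqrt} now give the second line of \eqref{eq:main3}.

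\textbf{Part 2 (consensus and objective errors)}: Let $t=\lfloor k/(2B)\rfloor\ge1$ and $T=\lfloor k/B\rfloor\ge2t$. Summing \eqref{eq:a} over $t\le s<2t$ gives
\begin{equation}\label{eq:best}
\min_{s\le T}\gamma_s\le\sqrt{\frac{\delta_t}{at}}\le\frac{R_0}{at},
\end{equation}
and the middle term is $o(1/k)$ by Part 1. Lemma~\ref{lem:key} then gives \eqref{eq:main1} and $\|P\bx^k\|=o(1/k)$. Inequality \eqref{eq:Fsand} gives \eqref{eq:main2}, which completes \eqref{eq:main3}.

\textbf{Part 3 ($d=1$)}: By Appendix A, $(x_i^k-x_j^k)\xi_{ij}^k+L(\xi_{ij}^k)^2\le0$. So $\xi_{ij}^k$ lies between $0$ and $(x_j^k-x_i^k)/L$. Since $d_i'$ is nondecreasing and $L$-Lipschitz, $d_i'(w_i^k+\xi_{ij}^k)$ lies between $x_i^k$ and $x_j^k$. The point $w_i^{k+1}$ is a convex combination of $w_i^k$ and the points $w_i^k+\xi_{ij}^k$, so monotonicity of $d_i'$ gives
\[
x_i^{k+1}\in I_k:=[\min_jx_j^k,\ \max_jx_j^k].
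\]
The intervals $I_k$ are therefore nested. Because $\sum_i(w_i^k-w_i^\star)=0$, one of these differences is nonnegative and one is nonpositive. Hence $I_k$ contains the optimal decision. The length of $I_{sB}$ is at most $\sqrt2\gamma_s$, so $\|\bx^k-\bx^\star\|\le\sqrt{2n}\min_{s\le T}\gamma_s$. Now \eqref{eq:best} finishes the proof of the theorem.

\textbf{Part 4 (Corollary \ref{cor:out})}: For (i), let $G=2\|P\bx^k\|\ge\max_j\|x_i^k-x_j^k\|$. Put $z=G/(G+r^\circ)=o(1/k)$ and $y^k=(1-z)x_i^k+zx^\circ$. If $G>0$, then for every $j$,
\[
y^k=(1-z)x_j^k+z\Big(x^\circ+\frac{r^\circ}G(x_i^k-x_j^k)\Big),
\]
so $f_j(y^k)\le(1-z)f_j(x_j^k)+zM_j$. This inequality is trivial if $G=0$. Summing over $j$, and using \eqref{eq:main3} and the boundedness of $x_i^k$, proves (i).

For (ii), summation by parts and Part 1 give
\[
a\sum_{s=1}^Ts^2\gamma_s^2\le\sum_{s=1}^Ts^2\Delta_s\le\sum_{s=1}^T(2s-1)\delta_s\le\frac{2TR_0^2}a .
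\]
By the Cauchy--Schwarz inequality,
\[
\frac2{T(T+1)}\sum_{s=1}^Ts\gamma_s\le\frac{2\sqrt2R_0}{a(T+1)}\le\frac{3BR_0}{ak}.
\]
Both bounds now follow from \eqref{eq:Fsand} and the convexity of the norm and of $F$. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:order}}

We build a dual function with a narrow valley, show that the iterates cannot cut through it, and then count the steps they need to move along it.

\textbf{Part 1 (instance)}: Let $\nu=\min\{1/4,\ aL/(16n)\}$. Choose positive slopes $\ell_0\ge\ell_1\ge\cdots$ tending to zero, so small that $\ell_0\le1/2$, $3\ell_0\sqrt{L/(2b)}\le\nu$, and
\begin{equation}\label{eq:slopes}
\epsilon_k\le16^{-j}/j\qquad\text{whenever }j\ge1\text{ and }k\ge\frac{bn}{72L\ell_j^2}.
\end{equation}
Let $\chi$ be the continuous function on $[0,1]$ with $\chi(0)=0$ and slope $\ell_j$ on $[4^{-j-1},4^{-j}]$. It is convex, strictly increasing and $\ell_0$-Lipschitz. Identify $\R^2$ with a coordinate plane of $\R^d$ and set
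\[
C_1=\{(u,v)\mid0\le u\le1,\ \chi(u)\le v\le1\},\qquad C_2=[-1,0]\times\{0\},\qquad C_i=\{0\}\ \ (i\ge3).
\]
Define $f_i(x)=\max_{c\in C_i}\langle c,x\rangle+\frac\mu2\|x\|^2$. Then $D(\bw)=\frac L2\dist(\bw,C)^2$, where $C=C_1\times\dots\times C_n$. Since $\mb 0\in C$, the origin solves both problems and $F^\star=D^\star=0$. Moreover,
\[
\|\bx^k\|^2=2LD(\bw^k),\qquad F(\bx^k)\ge\tfrac\mu2\|\bx^k\|^2=D(\bw^k),\qquad R_0\|P\bx^k\|\ge D(\bw^k).
\]
It therefore suffices to treat the dual error.

For $u\in[0,1]$ let $\mb q(u)=((u,\chi(u)),(-u,0),0,\dots,0)\in C$, and start from $\bw^0=P\mb q(1)$. Let $u_t$ be the first coordinate of the projection of $w_1^{tB}$ onto $C_1$, and put
\[
y_t=\dist(\bv^t,C),\qquad z_t=\chi(u_t)/\sqrt n,\qquad\text{so that }\delta_t=\tfrac L2y_t^2 .
\]

\textbf{Part 2 (an invariant)}: We first show that
\begin{equation}\label{eq:yz}
z_t\le y_t\le z_t+2\sqrt n\,\gamma_t/L .
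\end{equation}
Let $\mb p$ be the projection of $\bv^t$ onto $C$. Put $\mb r=\bv^t-\mb p=\bx^{tB}/L$, $\bar p=p_1+p_2$ and $\mb q=\mb q(u_t)$. Since $\sum_ir_i=-\bar p$, we have $r_i=(P\mb r)_i-\bar p/n$ and
\[
y_t^2=\|P\mb r\|^2+\|\bar p\|^2/n .
\]
Write $p_1=(u_t,v)$ and $p_2=(u',0)$, so that $\bar p=(u_t+u',v)$ with $v\ge\chi(u_t)$. This gives $y_t\ge z_t$. It also gives $\|\mb q-\mb p\|^2=(v-\chi(u_t))^2+(u_t+u')^2\le\|\bar p\|^2$. The projection inequality $\langle\mb r,\mb q-\mb p\rangle\le0$ then implies
\[
\frac{\|\bar p\|^2-\langle\bar p,(0,\chi(u_t))\rangle}n\le\|P\mb r\|\,\|\bar p\| .
\]
So $\|\bar p\|\le\chi(u_t)+n\|P\mb r\|$, and $y_t\le z_t+(1+\sqrt n)\|P\mb r\|$. Since $\|P\mb r\|=\gamma_t/L$, this proves \eqref{eq:yz}.

Next we show by induction that
\begin{equation}\label{eq:inv}
y_t\le3z_t\qquad\text{for all }t\ge0 .
\end{equation}
Both $y_0$ and $1-u_0$ are at most $\|\bw^0-\mb q(1)\|=\chi(1)/\sqrt n$. Hence $u_0\ge1/2$, $\chi(u_0)\ge\chi(1)/2$ and $y_0\le2z_0$. Suppose that \eqref{eq:inv} holds at $t$. By \eqref{eq:angle},
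\[
|u_{t+1}-u_t|\le\sigma_t\le\sqrt{\delta_t/b}\le3z_t\sqrt{L/(2b)}\le\nu z_t/\ell_0 .
\]
As $\chi$ is $\ell_0$-Lipschitz and $z_t\le\ell_0u_t$, it follows that
\begin{equation}\label{eq:slow}
z_{t+1}\ge(1-\nu)z_t,\qquad u_{t+1}\ge(1-\nu)u_t\ge\tfrac34u_t .
\end{equation}
If $y_t\le2z_t$, then $y_{t+1}\le y_t\le\frac83z_{t+1}$. Otherwise \eqref{eq:yz} gives $\gamma_t\ge Ly_t/(4\sqrt n)$, and \eqref{eq:a} gives $y_{t+1}^2\le(1-2\nu)y_t^2$. Then $y_{t+1}\le3(1-\nu)z_t\le3z_{t+1}$. This proves \eqref{eq:inv}, and with it \eqref{eq:slow} for all $t$.

\textbf{Part 3 (counting steps)}: Since $z_t\le y_t\to0$, we have $u_t\to0$. Fix $j\ge1$. Let $s$ be the first index with $u_s\le4^{-j}$, and let $t+1$ be the first index with $u_{t+1}<4^{-j}/2$. Then $s\ge1$, and \eqref{eq:slow} gives $u_s>\frac34\,4^{-j}$, so $t\ge s$. By \eqref{eq:angle} and the Cauchy--Schwarz inequality,
\[
\frac{4^{-j}}4\le u_s-u_{t+1}\le\sum_{l=s}^t\sigma_l\le\sqrt{t\delta_s/b}.
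\]
We have $\chi(u_s)\le\ell_j4^{-j}$ and $\chi(u_t)\ge\ell_j4^{-j}/4$. By \eqref{eq:inv} and \eqref{eq:yz},
\[
\delta_s\le\frac{9L\ell_j^216^{-j}}{2n},\qquad \delta_t\ge\frac{L\ell_j^216^{-j}}{32n}\ge\frac{\delta_s}{144}.
\]
The last two displays give $t\ge bn/(72L\ell_j^2)$ and $t\delta_t\ge b\,16^{-j}/2304$. At $k=tB$, \eqref{eq:slopes} therefore yields $kD(\bw^k)/\epsilon_k\ge jb/2304$. Letting $j\to\infty$ proves the theorem. \qed

\section*{Appendix E: Proof of Theorem \ref{thm:dim}}

We reduce FDGM on the cycle to a diagonally scaled gradient method, and then construct a function whose gradient doubles after each switch of the weights.

\textbf{Part 1 (reduction)}: Let $q=d-2$, and let $e_0,\dots,e_{q+1}$ be the standard basis of $\R^d$. Let $J$ be the diagonal matrix with $Je_l=(-1)^le_l$, and put $(J_1,J_2,J_3,J_4)=(I,J,-I,-J)$, so that $\sum_iJ_i=0$. For a convex $10$-smooth function $\psi$ with quadratic growth at infinity, set $d_i(w)=\psi(J_iw)$. The conjugate $f_i$ of $d_i$ is real-valued and $(1/10)$-strongly convex.

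Time is divided into phases $j=1,\dots,q$. In odd phases the edges $\{1,2\},\{3,4\}$ have weight $1/2$ and the edges $\{2,3\},\{4,1\}$ have weight $\varepsilon^2/2$. In even phases the two weights are exchanged. After phase $q$ they stay fixed.

If $w_i^k=J_iw^k$ for all $i$, then $x_i^k=J_i\nabla\psi(w^k)$ and $P\bx^k=\bx^k$. The difference between $x_i^k$ and its neighbor is $J_i(I-J)\nabla\psi(w^k)$ along the first pair of edges, and $J_i(I+J)\nabla\psi(w^k)$ along the second. Hence \eqref{eq:FDGM} preserves this form, and in phase $j$,
\begin{equation}\label{eq:red}
w^{k+1}=w^k-\beta\Lambda_j\nabla\psi(w^k),
\end{equation}
where $\Lambda_je_l=e_l$ if $l-j$ is even and $\Lambda_je_l=\varepsilon^2e_l$ otherwise. We take $w^0=0$.

\textbf{Part 2 (construction)}: Put $A=304/\varepsilon^2$ and $\omega=4/(1-6\varepsilon)$. Phase $j$ lasts $T_j=\lceil A\omega^{q-j}\rceil$ iterations. Let $K=\sum_{j=1}^qT_j$ and $T_{q+1}=0$. Since $\omega\ge4$ and $A\ge16$,
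\begin{equation}\label{eq:T}
(1-5\varepsilon)T_j-4T_{j+1}\ge\varepsilon A-4\ge300/\varepsilon,\qquad 2^{q+3}\le A\omega^{q-1}\le K\le A\omega^q .
\end{equation}
Define
\[
y_j=2^je_j+\varepsilon2^{j-1}e_{j-1}\ \ (1\le j\le q+1),\qquad p_j=2e_{j+1}-(1-\varepsilon)e_j-\tfrac\varepsilon2e_{j-1}\ \ (1\le j\le q),
\]
so that $y_{j+1}=y_j+2^jp_j$. Let $\phi_j$ be a convex function on $\R$ with $\phi_j'(s)=\min\{\max\{s,0\},2^j\}$.

We first define a sequence $w^0=0,w^1,\dots,w^K$ directly. Let $\vartheta_j$ be the value of $\langle p_j,w^k\rangle$ at the start of phase $j$, and write $s_j^k=\langle p_j,w^k\rangle-\vartheta_j$. During phase $j$, put $\zeta^k=2^j-\phi_j'(s_j^k)\in[0,2^j]$ and $w^{k+1}=w^k-\beta\Lambda_jG^k$, where
\begin{equation}\label{eq:G}
G^k=y_j+\phi_j'(s_j^k)p_j=\tfrac\varepsilon2\zeta^ke_{j-1}+\big(\varepsilon2^j+(1-\varepsilon)\zeta^k\big)e_j+2(2^j-\zeta^k)e_{j+1}.
\end{equation}
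With $\mc B$ the closed ball of radius $3K$ about the origin, define
\[
\psi(w)=\langle y_1,w\rangle+\sum_{j=1}^q\phi_j(\langle p_j,w\rangle-\vartheta_j)+\tfrac12\dist(w,\mc B)^2 .
\]
The map $w\mapsto(\langle p_j,w\rangle)_j$ has operator norm at most $2+(1-\varepsilon)+\varepsilon/2\le3$. So $\psi$ is convex and $10$-smooth.

\textbf{Part 3 (the sequence obeys \eqref{eq:red})}: We verify three facts.

(a) \emph{Up to the start of phase $j$, $s_j^k\le0$.} In the earlier phases, $G^k$ is nonnegative and supported on the coordinates $0,\dots,j$, where $p_j$ is nonpositive. So $s_j^k$ is nondecreasing, and it equals zero when phase $j$ starts.

(b) \emph{From the end of phase $j$ up to time $K$, $s_j^k\ge2^j$.} During phase $j$, \eqref{eq:G} gives
\[
s_j^{k+1}-s_j^k=-\beta\langle p_j,\Lambda_jG^k\rangle\ge\beta\big(\varepsilon(1-5\varepsilon)2^j+\zeta^k/2\big).
\]
Thus $s_j^k$ ends the phase at a value of at least $\beta\varepsilon(1-5\varepsilon)2^jT_j$. Also, within the phase, $\zeta^k=\max\{2^j-s_j^k,0\}$ shrinks by a factor of at most $1-\beta/2$ per step. So the sum of $\beta\zeta^k$ over phase $j$ is at most $2^{j+1}$.

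All coordinates of $w^k$ are nonincreasing in $k$, and the only positive entry of $p_j$ is the entry $2$ at coordinate $j+1$. After phase $j$, this coordinate decreases by at most $\beta\varepsilon2^{j+1}T_{j+1}+2^{j+2}$ in phase $j+1$, by at most $2^{j+3}$ in phase $j+2$, and not at all later. By \eqref{eq:T} and $\beta=1/12$,
\[
s_j^k\ge2^j\Big(\beta\varepsilon\big((1-5\varepsilon)T_j-4T_{j+1}\big)-24\Big)\ge2^j .
\]

(c) \emph{For $k\le K$, $w^k\in\mc B$.} In phase $j$, $G^k$ lies on the segment from $y_j$ to $y_{j+1}$, so $\|G^k\|\le2^{j+2}$. Using $T_j\le2A\omega^{q-1}4^{1-j}$, we get
\[
\|w^k\|\le\beta\sum_{j=1}^qT_j2^{j+2}\le\tfrac83A\omega^{q-1}\le3K .
\]

By (a)--(c), $\nabla\psi(w^k)=G^k$ for $k<K$, and $\nabla\psi(w^K)=y_{q+1}$. So the sequence is the one generated by \eqref{eq:red}, and
\begin{equation}\label{eq:big}
\|P\bx^K\|=2\|y_{q+1}\|\ge2^d .
\end{equation}
The initial point is not optimal, because $\|P\bx^0\|=2\|y_1\|>0$.

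\textbf{Part 4 (the bounds)}: The first two terms of $\psi$ together are Lipschitz with constant at most $3+3\sum_{j=1}^q2^j\le2^{q+3}\le K$. With $r=\|w\|/K$, this gives
\[
\psi(w)-\psi(0)\ge K^2\big(\tfrac12\max\{r-3,0\}^2-r\big)\ge-\tfrac72K^2 .
\]
For $\bw\in S_0$, the four numbers $\psi(J_iw_i)-\psi(0)$ have a nonpositive sum. Each is therefore at most $\frac{21}2K^2$, which forces $\|w_i\|\le10K$. Hence $R_0\le40K$.

To treat the objective error, replace $\psi$ by $\psi(\cdot-z)$ and start from $w^0=z$, where $z=\pm Ke_{q+1}$. This adds $\langle z,J_ix\rangle$ to $f_i(x)$, and it leaves $\bx^k$, $R_0$ and $F^\star$ unchanged. It changes $F(\bx^K)$ by $4\langle z,y_{q+1}\rangle=\pm2K\,2^d$. For one of the two signs, $|F(\bx^K)-F^\star|\ge2K\,2^d$, while $R_0+\|\bw^0\|\le42K$. Together with \eqref{eq:big}, this shows that the minimum in \eqref{eq:lower} is at least $2^d/21\ge2^dR_0/(840K)$.

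Finally, $\log_2\omega\le2+12\varepsilon$ for $\varepsilon\le1/12$. Since $1\le K/A\le\omega^q$,
\[
2^d=4\cdot2^q\ge4(K/A)^{1/(2+12\varepsilon)}\ge4(K/A)^{1/2-3\varepsilon}\ge\frac{4\varepsilon}{\sqrt{304}}K^{1/2-3\varepsilon}.
\]
As $210\sqrt{304}<4000$, the second inequality in \eqref{eq:lower} follows. \qed

\end{document}
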